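\documentclass[preprint]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{A short proof of the four key properties of RIn-Close\_CVC3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
RIn-Close\_CVC3, due to Veroneze and Von Zuben, lists the maximal biclusters with constant values on columns of a numerical matrix, allowing missing values and a separate tolerance for each column. Its authors argue that it is efficient, complete, correct and non-redundant by comparing it with a chain of earlier algorithms. This paper proves the same statement, for the same algorithm, directly from the definitions. The tests of the algorithm are shown to recognize one explicitly defined parent of each row-set, and an induction on the columns then shows that every maximal bicluster is produced exactly once. No result about any other algorithm is used. For $q$ maximal biclusters in an $n\times m$ matrix we recover the time bound $O(qn^3m^2)$, which becomes $O(qn^2m^2)$ if the tests keep running minima and maxima.
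\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Biclustering searches a data matrix for groups of rows that behave alike on groups of columns. In a bicluster with constant values on columns (CVC), the selected rows agree on each selected column up to a given tolerance. Following \cite{VBV2017,VV2020}, four properties are required of an algorithm that enumerates such biclusters:

\begin{enumerate}
\item Efficiency: its runtime is at most the number of maximal biclusters times a polynomial in the size of the matrix.
\item Completeness: every maximal bicluster is output.
\item Correctness: every output respects the tolerances.
\item Non-redundancy: every output is maximal, and none is repeated.
\end{enumerate}

The main theorem of Veroneze and Von Zuben \cite[Proposition~2]{VV2020} is that their algorithm RIn-Close\_CVC3 has all four, although it keeps no table of earlier outputs. The difficulty is that a set of rows can have several maximal extensions on the same columns. The search may therefore meet one bicluster along many branches, and exactly one of them must accept it.

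\subsection{Contributions}

We give a self-contained proof of this theorem (Proposition~\ref{prop:main}). It covers missing values, per-column tolerances, the minimum number of rows, and both pruning devices of the algorithm. The simplification comes from two choices:

\begin{itemize}
\item The parent of a row-set is defined from the matrix alone, and the tests of the algorithm are read as that definition. There is then no need to follow a rejected candidate into other branches, or to classify the ways in which a duplicate could arise. One induction gives completeness, correctness and non-redundancy together.
\item The pruning devices are kept out of this induction. We check afterwards that they only skip work that would have had no effect.
\end{itemize}

\subsection{Structure of the paper}

Section~\ref{sec:bic} fixes the definitions, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:recap} states the algorithm. The proof occupies Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes.

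\section{Biclustering}
\label{sec:bic}

The input is a matrix $\mathbf{A}_{n\times m}=(a_{ij})$ with rows $X=\{1,\dots,n\}$ and columns $Y=\{1,\dots,m\}$, each entry being a real number or missing. We are also given tolerances $\epsilon_1,\dots,\epsilon_m\ge 0$ and an integer $r$ with $1\le r\le n$, called $minRow$ in \cite{VV2020}. Throughout, a \emph{row-set} is a subset of $X$ \textbf{with at least $r$ elements}. We write $S+g$ for $S\cup\{g\}$, and $S^{<g}$ for $\{i\in S: i<g\}$.

\begin{mydef}[CVC bicluster]
A row-set $I$ \emph{fits} column $j$ if no $a_{ij}$ with $i\in I$ is missing and
\[
\max_{i\in I}a_{ij}-\min_{i\in I}a_{ij}\le\epsilon_j .
\]
It fits $J\subseteq Y$ if it fits every column of $J$, and then $(I,J)$ is a \emph{CVC bicluster}. The bicluster is \emph{maximal} if it ceases to be one whenever a new row is added to $I$ or a new column is added to $J$.
\end{mydef}

We allow $J=\emptyset$, in agreement with the pseudocode of \cite{VV2020}. The only maximal bicluster this can add is $(X,\emptyset)$, which the user may discard. The next property is immediate and will be used without mention.

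\begin{property}[Anti-monotonicity]
If $I$ fits a column, so does every row-set contained in $I$.
\end{property}

\section{Related works}
\label{sec:related}

RIn-Close\_CVC \cite{VBV2017} extends the binary algorithm In-Close2 to numerical data, and removes duplicates with a symbol table. The report \cite{VV2018} replaces the table by a row-canonicity test. RIn-Close\_CVC3 \cite{VV2020} also incorporates missing values, per-column tolerances, and the pruning of Andrews' In-Close4 and In-Close5.

The only earlier proof of the theorem that we know is that of \cite{VV2020}, which builds on \cite{VV2018} and follows this history. It reduces the claim to the one for RIn-Close\_CVC, and that claim to the correctness of In-Close2, for which see \cite{Andrews2015}. Its completeness step points, for each rejected candidate, to another bicluster that may create it. That this other bicluster is itself reached, and that the candidate is finally accepted, is left implicit. Our proof dispenses with the reductions and includes these points.

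The method is classical. Lawler, Lenstra and Rinnooy Kan \cite{LLR1980}, building on Paull and Unger and on Tsukiyama \textit{et al.}\ \cite{Tsukiyama1977}, generate the maximal sets of an independence system by introducing one element at a time. They keep a new set only when it comes from the lexicographically first possible parent, which they recognize by a test of the same form as (R2) below. We borrow their argument, introducing one column at a time while ordering parents by their rows. Enumeration through a uniquely defined parent is known in general as reverse search \cite{AvisFukuda1996}. For binary data, the analogous use of column prefixes is the prefix-preserving closure extension of Uno \textit{et al.}\ \cite{Uno2004}. Haraguchi and Nagamochi \cite{HN2020} use parents for a related problem in transitive set systems, where, unlike here, maximal extensions are unique. What we add is the identification of the parent that RIn-Close\_CVC3 computes, and the proof that results from it. None of these works is invoked in that proof.

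\section{Recapping RIn-Close\_CVC3}
\label{sec:recap}

Algorithm~\ref{alg:cvc3} is Algorithm~4 of \cite{VV2020} in the present notation. The initial call has $I=X$, $y=1$ and $J=\Gamma=PN=\emptyset$. Each call has its own queue and its own copy of the arguments.

\begin{algorithm}[!htb]
\caption{RIn-Close\_CVC3$(I,J,y,\Gamma,PN)$}
\label{alg:cvc3}
\begin{algorithmic}[1]
\small
\FOR{$j\leftarrow y$ to $m$}
  \IF{$j\notin J$ \AND $j\notin PN$}
    \IF{$I$ fits $j$}
      \STATE $J\leftarrow J+j$
    \ELSE
      \FOR{each candidate $G$}
        \IF{$G$ passes (C), (R1) and (R2)}
          \STATE PutInQueue$(G,j,\Omega)$ \COMMENT{Eq.~\ref{eq:omega}}
        \ENDIF
      \ENDFOR
      \IF{every candidate fits some column $k<y$ outside $J$}
        \STATE $PN\leftarrow PN+j$
      \ENDIF
    \ENDIF
  \ENDIF
\ENDFOR
\STATE Output $(I,J)$
\WHILE{GetFromQueue$(G,j,\Omega)$}
  \STATE RIn-Close\_CVC3$(G,\ J\cup\{j\},\ j+1,\ \Omega,\ PN)$
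\ENDWHILE
\end{algorithmic}
\end{algorithm}

The \emph{candidates} at column $j$ are the inclusion-maximal members of the family of row-sets $G\subseteq I$ that fit $j$. The canonicity test (C) and the two parts of the row-canonicity test are:

\begin{itemize}
\item[(C)] $G$ fits no column $k<j$ outside $J$;
\item[(R1)] there is no $g\in\Gamma$ such that $G+g$ fits $J^{<j}+j$;
\item[(R2)] there is no $g\in\Gamma$ such that $(G\cup I^{<g})+g$ fits $J^{<j}$.
\end{itemize}

Let the \emph{pivots} $p_1$ and $p_2$ be the $r$-th smallest and the $r$-th largest of the values $a_{ij}$, $i\in G$, counted with multiplicity. Then
\begin{equation}
\Omega=\Gamma\cup\{g\in I\setminus G:\ a_{gj}\text{ is not missing, and }
[\,p_1-a_{gj}\le\epsilon_j\ \text{ or }\ a_{gj}-p_2\le\epsilon_j\,]\}.
\label{eq:omega}
\end{equation}
This is the rule printed in \cite{VV2020}. Our proof also covers the tighter rule with ``and'' in place of ``or''.

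Line~9 expresses the condition $a1\vee(a2\wedge a3)$ on the flags of \cite{VV2020}. There, $a1$ means that no candidate exists, and $a2\wedge a3$ means that candidates exist and each fails (C) at a column $k<y$. Note also that \textbf{$I$ fits $J$ at all times}, since lines~4 and~13 preserve this. In particular, only the row $g$ can bring a missing value into (R1) or (R2), so these tests agree with those of \cite{VV2020}.

\section{The four properties of RIn-Close\_CVC3}
\label{sec:proof}

\subsection{Closed row-sets and their parents}

Order the row-sets lexicographically: $T$ \emph{precedes} $S$ if the least element of their symmetric difference lies in $T$. This is a total order, in which a set precedes its proper subsets.

\begin{mydef}
For a row-set $S$ and $1\le j\le m+1$, let $C_j(S)$ be the set of columns $k<j$ that $S$ fits. We call $S$ \emph{$j$-closed} if no proper superset of $S$ fits $C_j(S)$; equivalently, if no $S+g$ with $g\notin S$ does. We let $\pi_j(S)$ be the first row-set that contains $S$ and fits $C_j(S)$.
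\end{mydef}

The maximal biclusters are thus the pairs $(S,C_{m+1}(S))$ in which $S$ is $(m+1)$-closed. The only $1$-closed row-set is $X$, and every $j$-closed row-set is $(j+1)$-closed.

\begin{property}
\label{prop:pi}
The row-set $P=\pi_j(S)$ satisfies $C_j(P)=C_j(S)$ and is $j$-closed. It equals $S$ if and only if $S$ is $j$-closed.
\end{property}
\begin{proof}
The equality holds because $P$ contains $S$ and fits $C_j(S)$. A proper superset of $P$ fitting these columns would precede $P$, so $P$ is $j$-closed. If $S$ is $j$-closed, it is the only choice for $P$.
\end{proof}

We first study the \emph{unpruned run}. It maintains $\Gamma$ and $PN$ but never consults them: line~2 tests only $j\notin J$, and $g$ ranges over all of $X\setminus I$ in (R1) and (R2). In this run, when the loop of a call reaches column $j$, or ends with $j=m+1$, we have
\begin{equation}
J^{<j}=C_j(I).
\label{eq:inv}
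\end{equation}
Indeed, $I$ fits $J$, so we only need $C_j(I)\subseteq J$. For $j=y$ this is trivial in the initial call, and follows from (C) and line~13 in every other call. Lines~2--4 carry it from $j$ to $j+1$.

\begin{lemm}
\label{lem:parent}
In the unpruned run, a call with row-set $I$ queues a row-set $G$ at a column $j\ge y$ if and only if $G$ is $(j+1)$-closed and $\pi_j(G)=I\ne G$.
\end{lemm}
\begin{proof}
Put $K=C_j(I)=J^{<j}$. Each side of the equivalence implies
\begin{equation}
G\subsetneq I,\qquad C_j(G)=K,\qquad G\text{ fits }j\text{ and }I\text{ does not}.
\label{eq:common}
\end{equation}
For the left side, this follows from line~3, the definition of a candidate, and (C). For the right side, Property~\ref{prop:pi} gives $C_j(G)=K$. As $G$ is $(j+1)$-closed, its proper superset $I$ fails to fit some column of $C_{j+1}(G)$, and that column can only be $j$.

We may therefore assume \eqref{eq:common}. Then line~6 is reached, $G$ satisfies (C), and $C_{j+1}(G)=K+j$. Two observations finish the proof.

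\emph{$G$ is a candidate and passes (R1) if and only if it is $(j+1)$-closed.} Since $I$ fits $K$, being a candidate means that no $G+g$ with $g\in I\setminus G$ fits $K+j$. Test (R1) says the same for $g\notin I$.

\emph{$G$ passes (R2) if and only if $\pi_j(G)=I$.} The set $I$ contains $G$ and fits $K$. If $g$ violates (R2), then $(G\cup I^{<g})+g$ is another such set, and it precedes $I$. Conversely, suppose such a set $T$ precedes $I$, and let $g$ be the least row on which they differ. Then $g\notin I$ and $T\supseteq(G\cup I^{<g})+g$, so $g$ violates (R2).
\end{proof}

\begin{lemm}
\label{lem:once}
In the unpruned run, for $1\le j\le m+1$, the row-sets of the calls with $y\le j$ are the $j$-closed row-sets, each occurring once.
\end{lemm}
\begin{proof}
For $j=1$ there is only the initial call, with row-set $X$. Assume the claim for some $j\le m$. The calls with $y=j+1$ come from the entries queued at column $j$ by calls with $y\le j$. By Lemma~\ref{lem:parent} and Property~\ref{prop:pi}, each row-set so queued is $(j+1)$-closed but not $j$-closed. Conversely, any such row-set $G$ is queued at $j$ once for each call with $y\le j$ and row-set $\pi_j(G)$. There is exactly one such call, because $\pi_j(G)$ is $j$-closed. Adding the $j$-closed row-sets gives the claim for $j+1$.
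\end{proof}

To illustrate, take $r=2$, $\epsilon_1=\epsilon_2=1$, and the $4\times2$ matrix with columns $(0,1,1,2)$ and $(0,5,5,9)$. The $2$-closed row-sets are $X$, $\{1,2,3\}$ and $\{2,3,4\}$, and each has the candidate $G=\{2,3\}$ at column~2. The call for $X$ rejects it by (C), the call for $\{2,3,4\}$ rejects it by (R2), and the call for $\pi_2(G)=\{1,2,3\}$ accepts it.

\subsection{The pruning devices}

\begin{lemm}
\label{lem:prune}
Algorithm~\ref{alg:cvc3} makes the same calls and outputs as the unpruned run.
\end{lemm}
\begin{proof}
Consider a call of the unpruned run as it reaches column $j$. It suffices to show that consulting $\Gamma$ and $PN$ would not change the result of this iteration.

\emph{The set $\Gamma$.} By \eqref{eq:omega}, $\Gamma$ is always disjoint from $I$. Let $G$ be a candidate and let $g\notin I\cup\Gamma$. On the way from the initial call to the present one, $g$ was dropped from the row-set by some queue entry $(G_0,k,\Omega)$, and $g\notin\Omega$ because $\Omega\subseteq\Gamma$. Here $k\in J^{<j}$ and $G\subseteq G_0$. Let $p_1,p_2$ be the pivots of that entry. Having at least $r$ rows, $G$ has in column $k$ a value at least $p_1$ and a value at most $p_2$. If $G+g$ fitted $k$, then $a_{gk}$ would be present and within $\epsilon_k$ of both values. Both inequalities in \eqref{eq:omega} would then hold, giving $g\in\Omega$. Hence $G+g$ does not fit $k$, and $g$ violates neither (R1) nor (R2).

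\emph{The set $PN$.} Suppose $j\in PN$. Then $j$ was inserted by an ancestor call, with starting column $y_0\le j$. Any row-set $S\subseteq I$ that fits $j$ lies in one of that ancestor's candidates at column $j$. By line~9, $S$ fits a column $k<y_0$ that was outside $J$ at that time. This column is still outside $J$, as only columns from $y_0$ onward have been added since. Consequently every present candidate fails (C), and by \eqref{eq:inv} the set $I$ itself does not fit $j$. The iteration changes nothing and may be skipped.
\end{proof}

\subsection{Complexity and main result}

\textbf{Worst-case complexity} - We count arithmetic operations and comparisons at unit cost. A candidate with least value $v$ in column $j$ equals $\{i\in I: v\le a_{ij}\le v+\epsilon_j\}$. So each column has at most $n$ candidates, and sorting and scanning yields them, with their sets $\Omega$, in time $O(n^2)$. Testing a candidate requires finding the columns fitted by at most $2n+1$ sets, at cost $O(nm)$ each. One call, excluding its descendants, therefore takes time $O(n^3m^2)$.

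A factor $n$ can be saved. Let $g$ increase from $1$ to $n$, and keep the minimum and maximum of each relevant column over $G$ and over $G\cup I^{<g}$. Each update, and each check of a row $g$, costs $O(m)$. A candidate then costs $O(nm)$, and a call $O(n^2m^2)$.

As for memory, at most $m+1$ calls are open at once, because $y$ increases along the recursion. Each holds at most $nm$ queue entries of size $O(n)$, for a total of $O(n^2m^2)$.

\begin{proposition}
\label{prop:main}
For every matrix $\mathbf{A}_{n\times m}$, possibly with missing values, all tolerances $\epsilon_j\ge0$ and every $1\le r\le n$, RIn-Close\_CVC3 enumerates the maximal CVC biclusters with at least $r$ rows (1) efficiently, (2) completely, (3) correctly and (4) without redundancy. If there are $q$ of them, it uses memory $O(n^2m^2)$ and time $O(qn^3m^2)$, or time $O(qn^2m^2)$ with running minima and maxima.
\end{proposition}
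\begin{proof}
By Lemma~\ref{lem:prune}, the calls and outputs are those of the unpruned run. By Lemma~\ref{lem:once} with $j=m+1$, there is exactly one call for each $(m+1)$-closed row-set $I$, and there are no others. By \eqref{eq:inv}, that call outputs $(I,C_{m+1}(I))$. These pairs are precisely the maximal biclusters.

\noindent (1) Efficiency: there are exactly $q$ calls, and the cost of each was bounded above.

\noindent (2)--(4) Completeness, correctness and non-redundancy: each maximal bicluster is output once, and nothing else is output.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The behavior of RIn-Close\_CVC3 comes down to one rule: a row-set $G\neq X$ is created at the column $j$ that first makes it closed, by the call for $\pi_j(G)$. Lemmas~\ref{lem:parent} and~\ref{lem:once} use nothing about the data except anti-monotonicity. Numerical values enter only through the pivots and the cost of a call. The unpruned run is therefore complete, correct and non-redundant for any anti-monotone criterion imposed column by column. It is also efficient whenever the criterion can be tested, and the candidates listed, in polynomial time.

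\end{document}
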